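\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\tr}{\mathrm{Tr}}
\newcommand*{\eye}{\mathbf{1}}
\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cD}{\mathcal{D}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\hA}{\widehat{A}}
\newcommand*{\Edec}{E_{\mathrm{dec}}}
\newcommand*{\Eer}{E_{\mathrm{er}}}

\allowdisplaybreaks[2]

\begin{document}

\title{What the recovery map is worth in conditional decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deconstruction allows any recovery map, while conditional erasure allows only the trivial one, which appends an arbitrary fixed state. With free ancillas, their optimal rates agree. We show that the two tasks nevertheless differ. For every finite-dimensional i.i.d.\ source and at every rate, the infidelity exponent of deconstruction is at most twice that of conditional erasure. The factor two is optimal: for an explicit state, the ratio tends to two as the rate decreases to the conditional mutual information. At a fixed trace-norm error below one, a related state is cheaper to deconstruct than to erase by $\Theta(\sqrt n)$ bits on $n$ copies. On a single copy, the gap is unbounded as the state varies.
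\end{abstract}

Berta \emph{et al} \cite{prl,pra} introduce two ways of removing the correlations between $A$ and $R$ given $B$. Both apply random unitaries to $AB$ and an ancilla, and both must preserve the marginal on $BR$. Deconstruction asks that afterwards $A$ can be rebuilt from $B$ by some recovery map. Conditional erasure asks that the trivial map does this job. Each costs $I(A;R|B)_\rho$ random bits per copy.

Sharma \cite{sharma} objects that nontrivial recovery maps do no work in this result, since the achievability proof uses the trivial map and the converse shows that nothing is lost by doing so. He suggests that the optimal recovery map could matter only in a differently posed problem.

This prompts a question. Keep the two tasks as they are, grant any ancilla, and look beyond the optimal rate. Can a nontrivial recovery map ever beat the trivial one, and by how much? Our answers are as follows.
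\begin{itemize}
\item For every state, the recovery map can at most square the infidelity on $n$ copies, up to a factor $O(n^2)$ whose constant depends on the state. Hence it can at most double the infidelity exponent (Theorem \ref{thm:all}).
\item There is a state for which the ratio of the exponents tends to two as the rate decreases to $I(A;R|B)_\rho$ (Theorem \ref{thm:two}).
\item In the trace norm, which is the criterion of \cite{sharma}, there are states for which the costs at fixed error differ at order $\sqrt n$. There are also states for which one copy is deconstructed for free with arbitrarily small error, although its conditional erasure costs $2\log|A|-O(1)$ bits (Theorem \ref{thm:trace}).
\end{itemize}
In these separations, the deconstruction protocols use no ancilla and the lower bounds allow every ancilla.

The closest separation that we know of is due to George, Berta and Tomamichel \cite{gbt}. It concerns quantum state redistribution, which is tied to conditional erasure in \cite{pra}. They show that backward communication, which lets the receiver make use of a recovery map, can improve the strong converse exponent. There the rate is below the optimal one and the fidelity tends to zero, whereas we study protocols that succeed. Sutter and Renner \cite{sr} show that recovery maps that disturb $B$ can be much better in relative entropy than maps that only read it. Wakakuwa, Soeda and Murao \cite{wsm} randomize $A$ alone. They find that, for pure states, making $A$ recoverable and getting close to a Markov state have the same optimal rate. For trivial $B$, where every recovery map is trivial, the error exponent of catalytic decoupling is studied by Li and Yao \cite{ly}.

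All systems are finite-dimensional and $\log$ is to base two. We write $U\cdot X=UXU^\dag$, and cptp stands for completely positive and trace preserving. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The fidelity is $F(\xi,\zeta)=\|\sqrt\xi\sqrt\zeta\|_1^2$. The purified distance $P=\sqrt{1-F}$ is a metric that does not increase under cptp maps. For states $\xi,\zeta$ and a projector $\Lambda$, it satisfies the standard bounds
\begin{equation}
\label{dist}
P(\xi,\zeta)^2\leqslant\|\xi-\zeta\|_1\leqslant 2P(\xi,\zeta),
\qquad
P(\xi,\zeta)\geqslant\sqrt{\tr\,\Lambda\xi}-\sqrt{\tr\,\Lambda\zeta}.
\end{equation}
Throughout, $\sigma\equiv\rho^{BR}$.

\begin{definition}[Protocols and exponents]
A protocol on $n$ copies of $\rho^{ABR}$ consists of an ancilla state $\theta^{A'}$ and unitaries $U_1,\dots,U_M$ on $\hA B^n$, where $\hA\equiv A^nA'$. Its output is
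\begin{equation}
\Upsilon^{\hA B^nR^n}\equiv\frac1M\sum_{i=1}^M U_i\cdot(\rho^{\otimes n}\otimes\theta).
\end{equation}
It is a deconstruction protocol with {\bf error} $\varepsilon$ if, for some cptp map $\cR^{B^n\to\hA B^n}$,
\begin{equation}
\big\|\Upsilon-\cR(\Upsilon^{B^nR^n})\big\|_1\leqslant\varepsilon
\quad\mbox{and}\quad
\big\|\Upsilon^{B^nR^n}-\sigma^{\otimes n}\big\|_1\leqslant\varepsilon.
\end{equation}
It has {\bf infidelity} $\eta$ if instead $1-F\leqslant\eta$ for both pairs of states. It is a conditional erasure protocol if $\cR(X)=\tau^{\hA}\otimes X$ for some state $\tau$. It is non-disturbing if $\Upsilon^{B^nR^n}=\sigma^{\otimes n}$.

For either task, let $\eta_n(r)$ be the infimum of the infidelities attainable with $M\leqslant2^{nr}$. The {\bf exponent} $\liminf_n-\frac1n\log\eta_n(r)$ is denoted by $\Edec(r)$ for deconstruction and by $\Eer(r)$ for conditional erasure.
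\end{definition}

The ancilla and the infidelity are as in \cite{prl}. The error and the unrestricted $\tau$ are as in \cite{sharma}, where we read the supremum over recovery maps as a minimum. In \cite{prl}, $\tau$ is maximally mixed on a subspace. Our lower bounds for the examples cover that case too, but Theorem \ref{thm:all} uses the freedom in $\tau$. By the triangle inequality, error $\varepsilon$ and infidelity $\eta$ imply, respectively,
\begin{equation}
\label{tri}
\big\|\Upsilon-\cR(\sigma^{\otimes n})\big\|_1\leqslant2\varepsilon
\quad\mbox{and}\quad
P\big(\Upsilon,\cR(\sigma^{\otimes n})\big)\leqslant2\sqrt\eta.
\end{equation}

\begin{theorem}[Berta \emph{et al} \cite{prl}]
For either task, the infimum of the rates $r$ with $\eta_n(r)\to0$ equals $I(A;R|B)_\rho$.
\end{theorem}

Our first result limits what a recovery map can gain. Its proof is a quantitative version, for tensor powers, of the Koashi--Imoto theorem \cite{ki,hjpw}. The operator equation that it uses is familiar from the work of Lesniewski and Ruskai \cite{lr}.

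\begin{theorem}
\label{thm:all}
For every $\rho^{ABR}$ there is a constant $C$, depending only on $\rho^{BR}$, with the following property. Given a deconstruction protocol on $n$ copies with $M$ unitaries and error $\varepsilon>0$, there is a conditional erasure protocol on $n$ copies, with a larger ancilla, that has $M$ unitaries and infidelity $Cn\varepsilon$. In particular, infidelity $\eta>0$ for deconstruction yields infidelity $2Cn\sqrt\eta$ for conditional erasure, and for all $r\geqslant0$,
\begin{equation}
\label{sandwich}
\Eer(r)\leqslant\Edec(r)\leqslant2\Eer(r).
\end{equation}
\end{theorem}

\begin{proof}
\emph{One copy.} Let $\beta\equiv\rho^B$ have support $B_0$. Operators on $B_0$ are extended by zero to $B$. For an isometry $V^{B\to BG}$, with $G$ arbitrary, put
\[
\cD(X)\equiv\tr_G(V\cdot X)-X,\qquad
\delta(V)\equiv\|\cD(\sigma)\|_1,\qquad
N(x)\equiv\|(xV-Vx)\beta^{1/2}\|_2.
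\]
Call an operator $x$ on $B_0$ \emph{rigid} if there is a constant $c_x$ such that $N(x)^2+N(x^\dag)^2\leqslant c_x\delta(V)$ for all $G$ and $V$. The rigid operators form a $*$-algebra, because $N$ is a seminorm and
\[
N(xy)\leqslant\|x\|_\infty N(y)+N(x)\,\|\beta^{-1/2}y\beta^{1/2}\|_\infty.
\]
Expanding the square gives $N(x)^2=\tr[x^\dag x\,\cD(\beta)]-2\,\mathrm{Re}\,\tr[x^\dag\cD(x\beta)]$. Since $\cD$ commutes with taking adjoints, we get for $s>0$
\begin{equation}
\label{dirichlet}
N(x)^2+sN(x^\dag)^2=\tr\big[(x^\dag x+sxx^\dag)\cD(\beta)\big]
-2\,\mathrm{Re}\,\tr\big[x^\dag\cD(x\beta+s\beta x)\big].
\end{equation}
Let $\sigma_{lm}\equiv\langle l|\sigma|m\rangle$ be the blocks of $\sigma$ in an orthonormal basis of $R$. Both $\cD(\beta)$ and $\cD(\sigma_{lm})$ have trace norm at most $\delta(V)$. By \eqref{dirichlet}, the solution of $x\beta+s\beta x=\sigma_{lm}$ is therefore rigid. If $\beta=\sum_{\mu>0}\mu e_\mu$ is the spectral decomposition, this solution is
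\[
x=\sum_t\frac{x_{lmt}}{1+st},\qquad
x_{lmt}\equiv\sum_{\mu/\nu=t}\frac{e_\mu\sigma_{lm}e_\nu}{\nu}.
\]
The functions $s\mapsto(1+st)^{-1}$ are linearly independent, so every $x_{lmt}$ is rigid.

Let $\cA$ be the $*$-algebra generated by the $x_{lmt}$. It contains $\sum_tx_{lmt}=\sigma_{lm}\beta^{-1}$, and hence the identity of $B_0$. We can thus write $B_0=\bigoplus_zL_z\otimes K_z$, where $\cA$ consists of the operators $\bigoplus_z\eye\otimes y_z$ and its commutant $\cA'$ of the operators $\bigoplus_zy_z\otimes\eye$. Since $[\log\beta,x_{lmt}]=(\log t)x_{lmt}$, the commutator with $\log\beta$ is a derivation of $\cA$. Such a derivation is inner, so $\log\beta\in\cA+\cA'$. It follows that $\beta=\bigoplus_z\omega_z\otimes\beta_z$ with states $\omega_z$. As $\sigma_{lm}\in\cA\beta$, we obtain
\begin{equation}
\label{ki}
\sigma=\bigoplus_z\omega_z^{L_z}\otimes\varphi_z^{K_zR},\qquad\varphi_z\geqslant0.
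\end{equation}

Let $\cH$ be the Hilbert space of linear maps $B_0\to B$ with inner product $\tr(X^\dag Y\beta)$ and norm $\|\cdot\|$. Let $Q$ be its orthogonal projector onto $\cA'$. This subspace is the common kernel of the maps $X\mapsto xX-Xx$, where $x$ runs over a basis of $\cA$. By finite dimensionality, $\|(\eye-Q)X\|^2$ is at most a constant times $\sum_x\|xX-Xx\|^2$. Regard the restriction of $V$ to $B_0$ as a unit vector in $\cH\otimes G$, and sum the last bound over its components in a basis of $G$. Rigidity gives
\begin{equation}
\label{onecopy}
\|(\eye-Q)V\|^2\leqslant c\,\delta(V),
\end{equation}
with $c$ depending only on $\sigma$.

\emph{Many copies.} Now let $V^{B^n\to\hA B^nG}$ be a Stinespring isometry of the recovery map $\cR$ of the given protocol, regarded as a unit vector in $\cH^{\otimes n}\otimes\hA G$. By \eqref{tri}, the marginal of $\cR(\sigma^{\otimes n})$ on $B^nR^n$ is within $3\varepsilon$ of $\sigma^{\otimes n}$ in trace norm.

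Feed all inputs of $V$ except the $i$th with halves of purifications of $\beta$, and count everything except the $i$th output copy of $B$ as environment. This gives a one-copy isometry $V_i$ with $\delta(V_i)\leqslant3\varepsilon$. Applying elements of $\cH$ to a purification of $\beta$ embeds $\cH$ isometrically. Hence $\|(\eye-Q)V_i\|=\|(\eye-Q_i)V\|$, where $Q_i$ is $Q$ acting on the $i$th factor. The $Q_i$ are commuting projectors, so \eqref{onecopy} shows that $\bar V\equiv Q^{\otimes n}V$ satisfies
\begin{equation}
\label{union}
1-\|\bar V\|^2\leqslant\sum_{i=1}^n\|(\eye-Q_i)V\|^2\leqslant3cn\varepsilon.
\end{equation}
We take $C\equiv128(2+3c)$. We may assume that $3cn\varepsilon<1$, since otherwise there is nothing to prove.

From here on, $z$ denotes a string of $n$ labels, and $L_z,K_z,\omega_z,\varphi_z$ denote the corresponding tensor products. The operator $\bar V$ is block diagonal in $z$ and acts trivially on each $K_z$. By \eqref{ki},
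\[
\xi\equiv\frac{\tr_G(\bar V\cdot\sigma^{\otimes n})}{\|\bar V\|^2}
=\bigoplus_zw_z\,\xi_z^{\hA L_z}\otimes\varphi_z
\]
for some states $\xi_z$ and weights $w_z\geqslant0$. Applying $V$ and $\bar V/\|\bar V\|$ to a purification of $\sigma^{\otimes n}$ gives purifications of $\cR(\sigma^{\otimes n})$ and $\xi$ with overlap $\|\bar V\|$. So \eqref{dist}, \eqref{tri} and \eqref{union} give
\begin{equation}
P(\Upsilon,\xi)\leqslant\gamma\equiv\sqrt{2\varepsilon}+\sqrt{3cn\varepsilon}.
\end{equation}

\emph{One more unitary.} We use the embezzling states of van Dam and Hayden \cite{vdh} in the following form. For any bound on the dimension and any $\gamma>0$, there is a state $\vartheta$ such that, for any two states $\alpha,\alpha'$ of a system obeying the bound, some unitary takes $\alpha\otimes\vartheta$ to within purified distance $\gamma$ of $\alpha'\otimes\vartheta$. This follows from their theorem by passing from $\alpha$ to $\alpha'$ through a pure state and keeping one party's marginal.

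Add $\vartheta$ to the ancilla. Choose unitaries $W_z$ that take $\xi_z\otimes\vartheta$ to within $\gamma$ of $\tau\otimes\omega_z$, where $\tau\equiv|0\rangle\langle0|^{\hA}\otimes\vartheta$. Let $W\equiv\bigoplus_zW_z\otimes\eye^{K_z}$, extended by the identity outside $B_0^n$. Then $W\cdot(\xi\otimes\vartheta)$ is within $\gamma$ of $\tau\otimes\sigma'$, where $\sigma'\equiv\bigoplus_zw_z\,\omega_z\otimes\varphi_z$. Measuring $z$ and resetting $L_z$ to $\omega_z$ fixes $\sigma^{\otimes n}$ and takes $\xi^{B^nR^n}$ to $\sigma'$. Therefore $P(\sigma',\sigma^{\otimes n})\leqslant\gamma+\sqrt\varepsilon\leqslant2\gamma$.

The $M$ unitaries $WU_i$ have the output $\Upsilon'=W\cdot(\Upsilon\otimes\vartheta)$, and we have shown that $P(\Upsilon',\tau\otimes\sigma^{\otimes n})\leqslant4\gamma$. By monotonicity and the triangle inequality, they form a conditional erasure protocol with infidelity $64\gamma^2\leqslant Cn\varepsilon$. The remaining claims follow because infidelity $\eta$ implies error $2\sqrt\eta$, and because conditional erasure is a special case of deconstruction.
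\end{proof}

We next describe the states on which a recovery map helps. The system $B$ holds a random number of entangled pairs with $R$, and $A$ may hold the next pair. A recovery map can then hand the last pair of $B$ over to $A$, which changes only the distribution of that number. The shift resembles the coherent state exchange of Leung, Toner and Watrous \cite{ltw}. A second row of pairs, which $A$ never holds, prevents an erasure protocol from making the opposite move.

\begin{definition}[Ladder states]
Let $d,k\geqslant2$ and $0<p\leqslant1$. The system $R$ consists of registers $R_t,\bar R_t$, $t=1,\dots,k$, each equal to $\mathbb C^d$. The system $B$ consists of registers $B_t,\bar B_t$, $t=1,\dots,k$. Each of these, and also $A$, is $\mathbb C^d$ extended by one orthogonal {\bf blank} state. Let $\Phi$ be the maximally entangled state on $\mathbb C^d\otimes\mathbb C^d$ and $\pi$ the maximally mixed state on $\mathbb C^d$. For $a\in\{0,1\}$ and $j\in\{0,\dots,k-1\}$, let $\rho_{a,j}$ be the product state in which
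\begin{itemize}
\item $B_tR_t$ and $\bar B_t\bar R_t$ are in the state $\Phi$ for $t\leqslant j$, and so is $AR_{j+1}$ if $a=1$;
\item all other registers of $AB$ are blank, and all other registers of $R$ are in the state $\pi$.
\end{itemize}
The $(d,k,p)$ ladder state is the average of $\rho_{a,j}$ over independent $a$ and $j$, with $\Pr[a=1]=p$ and $j$ uniform.
\end{definition}

The value of $j$ can be read from $B$, and conditioning on it gives $I(A;R|B)_\rho=2p\log d$. On $n$ copies, $a$ and $j$ are strings, $|a|$ and $|j|$ are the sums of their entries, and $\rho_{a,j}$ is the tensor product. The marginal $\sigma_j$ of $\rho_{a,j}$ on $B^nR^n$ does not depend on $a$. We write $\Upsilon_{a,j}$ for the output of a protocol on the input $\rho_{a,j}$. By the \emph{pattern} of a set of registers we mean the list of those that are blank.

\begin{lemma}
\label{lem:up}
Let $m\geqslant0$ be an integer. For each $(a,j)$, choose a bit string $b=b(a,j)$ with $b\leqslant a$ entrywise and $|a|-|b|\leqslant m$. There is a non-disturbing protocol on the ladder state, with $M=d^{2m}$ and no ancilla, with the following property. Whenever all entries of $j+b$ are below $k$, some cptp map $B^n\to A^nB^n$ takes $\sigma_{j+b}$ to $\Upsilon_{a,j}$.
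\end{lemma}

\begin{proof}
Index the unitaries by $m$-tuples of Heisenberg--Weyl operators on $\mathbb C^d$. Controlled on the pattern of $A^nB^n$ being that of $\rho_{a,j}$, apply the first $|a|-|b|$ of them to the copies of $A$ with $a_i-b_i=1$. In those copies, the state $\Phi$ of $A$ and its partner becomes $\pi\otimes\pi$. Nothing else changes.

To obtain this state from $\sigma_{j+b}$, act on each copy as follows. If $b_i=1$, move the content of $B_{j_i+1}$ to $A$, and reset $B_{j_i+1}$ and $\bar B_{j_i+1}$ to blank. If $b_i=0$, prepare $A$ in the state $\pi$ when $a_i=1$ and in the blank state otherwise.
\end{proof}

The lower bounds use a spectral threshold of a sum of rotated projectors, in the manner of the quantum OR test of \cite{hlm}.

\begin{lemma}
\label{lem:low}
Consider any protocol with $M$ unitaries, and any ancilla, on $n$ copies of a ladder state. There is an operator $Z\geqslant0$ such that, for all $a,j$, all cptp maps $\cR^{B^n\to\hA B^n}$ and all projectors $\Lambda$,
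\begin{equation}
\label{Z}
\tr\,Z\cR(\sigma_j)\leqslant Md^{2|j|},\qquad
\tr\,\Lambda\Upsilon_{a,j}\leqslant d^{-2(|a|+|j|)}\|\Lambda Z\Lambda\|_\infty.
\end{equation}
Moreover, for each $\lambda>0$ there is a projector $\Theta$ such that, for all $a,j$, all states $\tau$ and all integers $h\geqslant0$,
\begin{equation}
\label{Theta}
\tr\,\Theta(\tau\otimes\sigma^{\otimes n})\leqslant\frac M\lambda,\qquad
\tr(\eye-\Theta)\Upsilon_{a,j}\leqslant d^{-2(h+1)}+\frac43\lambda d^{2(h-|a|)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_{a,j}$ be the projector that checks that $A^nB^n$ has the pattern of $\rho_{a,j}$, and that the $|a|+|j|$ unbarred pairs of $\rho_{a,j}$ are in the state $\Phi$. Put
\[
Y\equiv\sum_{a,j}d^{2(|a|+|j|)}\Pi_{a,j},\qquad Z\equiv\sum_{i=1}^MU_i\cdot Y.
\]
Let $\mathbb E$ be the normalized partial trace over the unbarred registers of $R^n$. It takes the terms of $Y$ to projectors onto distinct patterns. Hence $\mathbb EY\leqslant\eye$ and $\mathbb EZ\leqslant M\eye$. Since $\Phi\leqslant d^2\pi\otimes\pi$, the state $\cR(\sigma_j)$ is at most $d^{2|j|}$ times a state in which those registers are maximally mixed and uncorrelated with the rest. This gives the first bound in \eqref{Z}. The second follows by averaging over $i$ in
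\[
\tr\,\Lambda\big[U_i\cdot(\rho_{a,j}\otimes\theta)\big]
\leqslant\|\Lambda U_i\Pi_{a,j}\|_\infty^2
=\|\Lambda(U_i\cdot\Pi_{a,j})\Lambda\|_\infty
\leqslant d^{-2(|a|+|j|)}\|\Lambda Z\Lambda\|_\infty,
\]
where the first inequality holds because $\rho_{a,j}$ is supported on $\Pi_{a,j}$.

Next, let $\Gamma_y$ be the projector that checks that exactly $y$ barred registers of $B^n$ are not blank, and that each of them is in the state $\Phi$ with its partner in $R^n$. These projectors are mutually orthogonal. Within the range of $\Gamma_y$, let $\Lambda_y$ be the spectral projector of $\Gamma_yZ\Gamma_y$ for the eigenvalues below $\lambda d^{2y}$. Put $\Theta\equiv\eye-\sum_y\Lambda_y$.

The state $\tau\otimes\sigma_j$ is supported on $\Gamma_{|j|}$. By Markov's inequality and \eqref{Z},
\[
\tr\,\Theta(\tau\otimes\sigma_j)\leqslant\frac{\tr\,Z(\tau\otimes\sigma_j)}{\lambda d^{2|j|}}\leqslant\frac M\lambda.
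\]
Averaging over $j$ gives the first bound in \eqref{Theta}.

Again by \eqref{Z}, $\tr\,\Lambda_y\Upsilon_{a,j}\leqslant\lambda d^{2(y-|j|-|a|)}$. The sum of these terms over $y\leqslant|j|+h$ is at most $\frac43\lambda d^{2(h-|a|)}$. For larger $y$ we use $\Lambda_y\leqslant\Gamma_y$. In $\Upsilon_{a,j}$, all but $|j|$ of the barred registers of $R^n$ are maximally mixed and uncorrelated with everything else. Given any pattern with $y>|j|+h$, the projector $\Gamma_y$ tests at least $h+1$ such registers for $\Phi$, and so it accepts with probability at most $d^{-2(h+1)}$. Averaging over the patterns completes the proof.
\end{proof}

We can now show that the factor two in \eqref{sandwich} cannot be lowered. Define
\[
T_m\equiv2^{-n}\sum_{l>m}\binom nl,\qquad D(u)\equiv1+u\log u+(1-u)\log(1-u).
\]

\begin{theorem}
\label{thm:two}
Let $\rho$ be the $(d,2,\frac12)$ ladder state, for which $I\equiv I(A;R|B)_\rho=\log d$. For integers $0\leqslant m<n$:
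\begin{itemize}
\item[(i)] There is a non-disturbing deconstruction protocol without ancilla that has $M=d^{2m}$ and infidelity $4n^4T_m^2$.
\item[(ii)] Every conditional erasure protocol with $M\leqslant T_md^{2m}/16$, whatever its ancilla, has infidelity at least $T_m/32$.
\end{itemize}
Consequently, for $\frac12<u<1$,
\begin{equation}
\label{exps}
\Edec(2uI)\geqslant2D(u),\qquad\Eer(r)\leqslant D(u)\quad\mbox{if}\quad r<2uI-D(u),
\end{equation}
and, as $r$ decreases to $I$,
\begin{equation}
\label{limit}
\Eer(r)\sim\frac{(r-I)^2}{2I^2\ln2},\qquad\Edec(r)\sim\frac{(r-I)^2}{I^2\ln2}.
\end{equation}
\end{theorem}

\begin{proof}
Here $a$ and $j$ are independent uniform bit strings. Write $T\equiv T_m$.

For (i), we may assume that $n^2T\leqslant\frac12$. Call a pair $(a,j)$ \emph{good} if $|a|\leqslant m$, \emph{repairable} if $|a|>m\geqslant|j|$, and \emph{lost} otherwise. Lost pairs have total probability $T^2$. In Lemma \ref{lem:up}, take $b=0$ for good pairs and $b=a$ for lost pairs. For a repairable pair with $|a|=m+\ell$, we take a string $b$ of weight $\ell$ supported on the positions with $a_i=1$ and $j_i=0$. There are at least $|a|-|j|\geqslant\ell$ such positions. We say that the pair is \emph{sent} to $j+b$.

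We need to make these choices so that no string receives too many pairs. First choose each $b$ uniformly among its possibilities. By permutation symmetry, the expected number of pairs with $|a|=m+\ell$ and $|j|=x\leqslant m$ that are sent to a given string of weight $x+\ell$ is
\[
\binom n{m+\ell}\binom nx\bigg/\binom n{x+\ell}\leqslant\binom nm,
\]
where the inequality holds because $\binom n{x+\ell}/\binom nx$ decreases with $x$. Summing over $\ell$, each string receives at most $n\binom nm$ pairs in expectation. By the integral flow theorem, some deterministic choice obeys the same bound for every string. Fix it, and let $2^nw(j')$ be the number of repairable pairs sent to $j'$. Since $\binom nm\leqslant n\binom n{m+1}$, we have $w(j')\leqslant n^2T\leqslant\frac12$.

The recovery map reads $j'$ from $B^n$ and then uses the maps of Lemma \ref{lem:up}. For each repairable pair $(a,j)$ sent to $j'$, it produces $\Upsilon_{a,j}$ with probability $2^{-n}$. With the remaining probability $1-w(j')$, it picks a uniform $a$ with $|a|\leqslant m$ and produces $\Upsilon_{a,j'}$. Thus $\Upsilon=\sum4^{-n}\Upsilon_{a,j}$ and $\cR(\sigma^{\otimes n})=\sum q(a,j)\Upsilon_{a,j}$, where
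\[
4^nq(a,j)=\begin{cases}
(1-w(j))/(1-T)&\mbox{for good pairs},\\
1&\mbox{for repairable pairs},\\
0&\mbox{for lost pairs}.
\end{cases}
\]
The fidelity $F$ of these two states satisfies
\begin{multline*}
1-F\leqslant2(1-\sqrt F)\leqslant\sum_{a,j}\Big(2^{-n}-\sqrt{q(a,j)}\Big)^2\\
=T^2+2^{-n}\sum_j\Big(\sqrt{1-T}-\sqrt{1-w(j)}\Big)^2\leqslant T^2+n^4T^2,
\end{multline*}
where the second inequality is monotonicity of the fidelity, and the last uses $0\leqslant T,w(j)\leqslant n^2T\leqslant\frac12$. This proves (i).

For (ii), apply \eqref{Theta} with $h=0$ and $\lambda=\frac3{16}d^{2(m+1)}$. If $|a|>m$, then $\tr\,\Theta\Upsilon_{a,j}\geqslant\frac12$. Hence $\tr\,\Theta\Upsilon\geqslant T/2$, while $\tr\,\Theta(\tau\otimes\sigma^{\otimes n})\leqslant\frac43Md^{-2m}\leqslant T/8$. By \eqref{dist} and \eqref{tri},
\[
2\sqrt\eta\geqslant\sqrt{T/2}-\sqrt{T/8}=\sqrt{T/8},
\]
which is (ii).

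For $m=\lfloor un\rfloor$ we have $T_m=2^{-nD(u)+o(n)}$, so (i) and (ii) give \eqref{exps}. Finally, write $r=(1+2v)I$ and fix $\delta>0$. As $v$ decreases to $0$, we have $D(\frac12+v)\sim2v^2/\ln2$. For small $v$, the number $u=\frac12+(1+\delta)v$ therefore satisfies $r<2uI-D(u)$. Then \eqref{sandwich} and \eqref{exps} give
\[
D(\tfrac12+v)\leqslant\tfrac12\Edec(r)\leqslant\Eer(r)\leqslant D\big(\tfrac12+(1+\delta)v\big).
\]
Since $\delta$ is arbitrary, \eqref{limit} follows.
\end{proof}

We turn to the trace norm at fixed error. For $0<t<1$, let $g(t)$ be the number for which a standard Gaussian lies in $[-g(t),g(t)]$ with probability $t$.

\begin{theorem}
\label{thm:trace}
Let $\rho$ be the $(d,k,1)$ ladder state, for which $I\equiv I(A;R|B)_\rho=2\log d$, and let $0<\varepsilon<1$. Let $M_{\mathrm{er}}$ and $M_{\mathrm{dec}}$ be the least numbers of unitaries for conditional erasure and deconstruction of $n$ copies with error $\varepsilon$.
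\begin{itemize}
\item[(i)] For all $n$ and $k$, we have $\frac1{43}(1-\varepsilon)^3\,2^{nI}\leqslant M_{\mathrm{er}}\leqslant2^{nI}$.
\item[(ii)] If $n=1$ and $k\geqslant2/\varepsilon$, then $M_{\mathrm{dec}}=1$.
\item[(iii)] If $k=2$, then as $n\to\infty$ with $d$ and $\varepsilon$ fixed,
\[
nI-\sqrt n\,I\,g(\varepsilon)-O(\log n)\leqslant\log M_{\mathrm{dec}}\leqslant nI-\sqrt n\,I\,g(\varepsilon/2)+O(1).
\]
Among non-disturbing protocols, the upper bound is optimal up to $O(\log n)$.
\end{itemize}
All the upper bounds are achieved by non-disturbing protocols without ancilla.
\end{theorem}

\begin{proof}
Here $|a|=n$. Applying a random Heisenberg--Weyl operator to every copy of $A$ erases exactly, with $M=d^{2n}$. Conversely, \eqref{tri} and \eqref{Theta} give
\[
1-\varepsilon\leqslant d^{-2(h+1)}+\min_{\lambda>0}\Big[\frac M\lambda+\frac43\lambda d^{2(h-n)}\Big]
=d^{-2(h+1)}+4\sqrt{M/3}\;d^{h-n}.
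\]
Take the least $h\geqslant0$ with $d^{-2(h+1)}\leqslant(1-\varepsilon)/2$. Then $d^{2h}\leqslant2/(1-\varepsilon)$, and so $M\geqslant\frac3{128}(1-\varepsilon)^3d^{2n}$. This proves (i).

For (ii), apply Lemma \ref{lem:up} with $m=0$ and $b=1$, so that $\Upsilon=\rho$. The recovery map takes $\sigma_{j+1}$ to $\rho_{1,j}$ for $0\leqslant j\leqslant k-2$ and acts arbitrarily on $\sigma_0$. It reproduces $k-1$ of the $k$ equally weighted terms of $\rho$, so the error is at most $2/k$.

For (iii), let $1\leqslant s\leqslant n$ be an integer and put $\kappa_s\equiv\max_x\Pr[x\leqslant|j|<x+s]$. By the Berry--Esseen theorem, $\kappa_s$ is within $O(n^{-1/2})$ of the standard Gaussian measure of $[-s/\sqrt n,s/\sqrt n]$.

The cube $\{0,1\}^n$ can be partitioned into increasing chains, in each of which the weights are consecutive and symmetric about $n/2$ \cite{btk}. If $j$ is not among the top $s$ elements of its chain, let $j+b$ be the element $s$ steps above it. For the other $j$, let $b$ be any string of weight $s$. A chain with $\ell$ elements contains $\min(s,\ell)$ of these exceptional strings, which is also the number of its elements that have one of the $s$ middle weights. The exceptional strings therefore have probability at most $\kappa_s$.

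Apply Lemma \ref{lem:up} with $m=n-s$. The map $j\mapsto j+b$ is injective on the strings that are not exceptional, so a single recovery map takes $\sigma_{j+b}$ to $\Upsilon_{a,j}$ for all of them. We obtain a protocol with
\begin{equation}
\label{ach}
M=d^{2(n-s)}\quad\mbox{and error}\quad2\kappa_s.
\end{equation}
A suitable $s=\sqrt n\,g(\varepsilon/2)-O(1)$ gives the upper bound.

For the lower bound, take any deconstruction protocol with error $\varepsilon$. Let $\Lambda$ be the spectral projector of $Z$ for the eigenvalues below $\lambda$. For every integer $x$, \eqref{Z} gives
\begin{align*}
\tr(\eye-\Lambda)\Upsilon&\geqslant\Pr[|j|\geqslant x]-\lambda d^{-2(n+x)},\\
\tr(\eye-\Lambda)\cR(\sigma^{\otimes n})&\leqslant\Pr[|j|\geqslant x+s]+Md^{2(x+s-1)}/\lambda.
\end{align*}
Subtracting, optimizing over $\lambda$ and $x$, and using \eqref{tri}, we get
\begin{equation}
\label{conv}
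\varepsilon\geqslant\tfrac12\big\|\Upsilon-\cR(\sigma^{\otimes n})\big\|_1\geqslant\kappa_s-2\sqrt M\,d^{s-1-n}.
\end{equation}
Choose $s=\sqrt n\,g(\varepsilon)+O(1)$ with $\kappa_s\geqslant\varepsilon+2/\sqrt n$. Then $\log M\geqslant(n-s)I-\log n$. For a non-disturbing protocol, the left side of \eqref{conv} can be replaced by $\varepsilon/2$, which gives the matching bound.
\end{proof}

\noindent{\bf Remarks}:
\begin{itemize}
\item Theorem \ref{thm:two} is also a separation of rates. Suppose that an exponent $E\in(0,1)$ is required, and let $D^{-1}$ take values in $(\frac12,1)$. By \eqref{exps}, the rate $2D^{-1}(E/2)\log d$ suffices for deconstruction, while conditional erasure needs at least $2D^{-1}(E)\log d-E$. The gap per copy is unbounded as $d$ grows.

\item The factor $n$ in Theorem \ref{thm:all} cannot be replaced by $o(\sqrt n)$. With $s=5$, the protocol in \eqref{ach} has error $O(n^{-1/2})$. By Theorem \ref{thm:trace}(i), no conditional erasure protocol with the same $M$ has error $\frac12$, and hence none has infidelity $\frac1{16}$.

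\item Wakakuwa \emph{et al} ask whether approximate recoverability of one outer system from $B$ implies that of the other, with a bound independent of the dimensions (Proposition 13 in the arXiv version of \cite{wsm}, marked there as unproven). The $(d,k,1)$ ladder states are a counterexample. The system $A$ is recoverable with error $2/k$. However, $\rho^{AB}=\pi\otimes\rho^B$, so every map $B\to BR$ yields a state of the form $\pi\otimes\omega^{BR}$. Such a state passes the test $\sum_j\Pi_{1,j}$ with probability at most $d^{-2}$, while $\rho$ always passes. The error in recovering $R$ is therefore at least $2(1-d^{-2})$.

\item It matters that the lower bounds allow an ancilla, because without one the tasks differ for a simpler reason. Let $R$ be trivial and let $\rho^{AB}$ be a Bell state. Deconstruction is then free. An erasure protocol without ancilla has an output of rank at most $M$, while the eigenvalues of $\tau\otimes\sigma^{\otimes n}$ are at most $2^{-n}$. Hence $M\geqslant(1-\varepsilon)2^n$, although $I(A;R|B)_\rho=0$. This agrees with the discussion of the ancilla in \cite{prl}. It also shows that the ancilla-free erasure claim in Theorem 2 of \cite{sharma} does not hold for all states. We have not used that claim.

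\item We have not determined the exponents of the ladder states exactly at a fixed rate above $I(A;R|B)_\rho$. Nor have we decided whether the exponents of the two tasks can differ when they are defined with the trace norm.
\end{itemize}

\end{document}
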